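# Well-posedness uniformly in time for Bayesian inverse problems with a class of Markov priors, and applications to fluid mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the posterior measure of a Bayesian inverse problem for a time-dependent function responds to changes in the data when the number $K$ of observation times is large. Cotter, Dashti, Robinson and Stuart proved local Lipschitz continuity in the Hellinger metric, with a constant which in general grows at least exponentially with $K$. We consider Markov priors which satisfy a multiplicative drift condition and whose transition probabilities are locally uniformly equivalent. For data bounded in the maximum norm, we prove that the posterior on the whole trajectory is Lipschitz with a constant independent of $K$. The earlier theorem is the case $K=1$.

For Gaussian observational noise we give a bound valid for all data. If, in addition, the data are generated by the model, the constant is $O(\sqrt{\log K})$ with high probability, uniformly over measurable observation operators of a given dimension and, in the noise-weighted norm, over noise covariances. This order is optimal within our class of priors.

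We verify the assumptions for the two-dimensional Navier–Stokes equation with Ornstein–Uhlenbeck model error in every Fourier mode, under a condition on the spectrum which allows all trace-class power laws. The viscosity and the interval between observations are arbitrary. The data may come from any finite set of fixed sensors, or from a single Lagrangian tracer on the torus.

## 1. Introduction

Reanalysis of the atmosphere and oceans combines a dynamical model with very long records of observations. Every entry of such a record may be revised, and one hopes that a small total revision has a small effect however long the record is. Our purpose is to prove a well-posedness theorem with this property.

Let $X=(X_1,\dots,X_K)$ be the states of a system at the observation times, with prior $\mu_0$, and let $y=(y_1,\dots,y_K)$, with $y_k\in\mathbb R^d$, be the data. The posterior is

$$\frac{d\mu^y}{d\mu_0}(X)=\frac{1}{Z(y)}\exp\Big(-\sum_{k=1}^K\phi(X_k;y_k)\Big).\tag{1.1}$$

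We compare measures using $d_{\rm Hell}(\mu,\mu')^2=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $|\cdot|$ is the Euclidean norm.

The well-posedness theorem of Cotter, Dashti, Robinson and Stuart [6, theorem 2.5] concerns Gaussian priors and potentials satisfying polynomial growth and Lipschitz bounds. It gives

$$d_{\rm Hell}(\mu^y,\mu^{y'})\le C(r)\,|y-y'|\qquad\text{for }|y|,|y'|\le r.\tag{1.2}$$

For long records this has two weaknesses. The radius $r$ must grow like $\sqrt K$, and the proof divides by $Z(y)$, which is in general exponentially small in $K$.

For Markov priors satisfying assumption 2.1 below, we answer three questions.

(a) *Can the constant be independent of $K$?* Theorem 2.7 shows that it can, under a Lipschitz condition on $\phi$ weaker than that of [6], on the whole set $\max_k|y_k|\le r$.

(b) *What happens for unbounded data?* For Gaussian noise, theorem 2.8 bounds the constant by the square root of the largest excess of $|y_k|^2$ over a fixed level, accumulated along one stretch of the record.

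(c) *What happens for data generated by the model?* For Gaussian noise, theorem 2.9 gives the constant $C\sqrt{d\log(2K/\delta)}$ with probability $1-\delta$, where $C$ depends on the prior dynamics alone.

Proposition 2.10 shows that the orders in (b) and (c) are attained. It also shows that uniform ergodicity of the prior is not enough for (a).

### 1.1. Literature in Bayesian inverse problems

The framework of [6] is developed in [21]. Latz [15] proves continuity in the data under very weak hypotheses, without a rate. Sprungk [20] proves local Lipschitz bounds for general priors, and Cvetković and Lie [7] give upper and lower bounds. The upper bounds in these two papers involve negative powers of $Z$.

For Gaussian noise, arbitrary priors and model-generated data of total dimension $m$, Gao and Jiao [12] obtain regularity estimates free of $Z$. At fixed confidence and unit noise, they show that the optimal radius of analyticity of the posterior mean of the observed vector is of order $(\log m)/\sqrt m$. Here $m=Kd$, so estimates which ignore the structure of the prior lose a power of $K$. Like them, we use the standard fact that a posterior sample, averaged over the data, has the prior law and Gaussian residuals.

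The closest time-uniform results concern filters. Le Gland and Oudjane [17] bound the response of the filter to model perturbations under two-sided mixing conditions. Forgetting of the initial law on noncompact spaces is proved in [10, 14], using two copies of the chain. Whiteley [24] obtains stability uniformly over data in a prescribed set, from a multiplicative drift condition and local two-sided bounds on the transition density.

Our drift condition is of the type used in [10, 24], but we assume no pointwise density bounds. Our conclusion is also different. It concerns the whole trajectory and the Euclidean norm of the whole perturbation, whereas adding up the effects of individual observations would lose a factor $\sqrt K$. We are not aware of earlier bounds of the forms (a)–(c). The proof combines the splitting construction of Athreya and Ney [1] and Nummelin [18] with an exchange of pieces of two independent samples, as in van den Berg's disagreement percolation [3].

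### 1.2. Literature in fluid mechanics

The Eulerian and Lagrangian problems with model error are formulated in [6, theorems 3.11 and 3.14] on a fixed time interval. Long-time accuracy of filters for the Navier–Stokes equation is proved in [4, 19] when sufficiently many modes are observed. Tong and van Handel [23] prove qualitative filter stability for the stochastically forced equation.

Regularity of transition probabilities under white-in-time forcing is established in [11], and with a tracer in [2]. We need a version for the coloured forcing of [6], and prove it directly. We use Girsanov's theorem as in the coupling method (see [13]), together with control of increasingly many modes on shrinking time intervals, following Lebeau and Robbiano [16].

### 1.3. Outline of the paper

Section 2 contains the abstract theory and involves no fluid mechanics. Section 3 applies it to Eulerian and Lagrangian data. Section 4 collects the known facts about the equations which we use, section 5 verifies the abstract assumptions, and section 6 concludes.

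## 2. Bayesian inversion on long time intervals

Let $E$ be a standard Borel space, $\rho$ a probability measure on $E$, and $Q$ a Markov kernel on $E$. The prior $\mu_0$ is the law of the Markov chain with $X_1\sim\rho$ and kernel $P=Q^2$. For a process in continuous time, $Q$ describes half an observation interval.

**Assumption 2.1.** *There are a measurable $V:E\to[0,\infty)$, $\vartheta\in[0,1)$ and $b\ge0$ such that:*

*(i) $\int e^V d\rho\le e^b$ and $Pe^V\le e^{b+\vartheta V}$;*

*(ii) for all $\ell,\delta>0$ there is $\varepsilon>0$ such that, if $V(x),V(x')\le\ell$ and $\Gamma$ is measurable, then $Q(x',\Gamma)\le\varepsilon$ implies $Q(x,\Gamma)\le\delta$.*

This assumption is in force throughout subsections 2.1 and 2.2. Constants $c,C>0$ may change from line to line, and never depend on $K$.

### 2.1. Decomposition of the posterior

We first show that every transition has a chance of forgetting its starting point.

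**Lemma 2.2.** *There are a probability measure $\rho_*$ with $\int e^Vd\rho_*<\infty$, and measurable functions $a:E\to(0,1]$ and $\theta:E^2\to[0,1]$, such that*

$$\theta(x,x')P(x,dx')=a(x)\rho_*(dx')\tag{2.1}$$

*and, for every $\ell$,*

$$\lim_{\varepsilon\to0}\ \sup_{V(x)\le\ell}P\big(x,\{\theta(x,\cdot)<\varepsilon\}\big)=0.\tag{2.2}$$

**Proof.** Fix $x_*\in E$ and put $\mathfrak m=Q(x_*,\cdot)$. By assumption 2.1(ii), every $Q(x,\cdot)$ is equivalent to $\mathfrak m$. Thus $Q$ has a jointly measurable density $q:E^2\to(0,\infty)$, and $P$ has the density

$$p(x,x')=\int q(x,x'')q(x'',x')\,\mathfrak m(dx'').$$

Let $a_0(x)$ be the largest number $1/n$, $n\in\mathbb N$, with $\mathfrak m\{q(x,\cdot)<1/n\}\le\frac14$. Define $a_1(x')$ in the same way from $q(\cdot,x')$. Then $p(x,x')\ge\frac12a_0(x)a_1(x')$. Hence (2.1) holds with

$$\theta(x,x')=\frac{a_0(x)a_1(x')}{2p(x,x')},\qquad \rho_*=\frac{a_1\mathfrak m}{\int a_1d\mathfrak m},\qquad a=\frac{a_0}{2}\int a_1\,d\mathfrak m.$$

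Since $\rho_*\le P(x_*,\cdot)/a(x_*)$, the function $e^V$ is $\rho_*$-integrable.

Now take $\ell\ge V(x_*)$ and $V(x)\le\ell$. Since $Q(x,\{q(x,\cdot)<t\})\le t$, assumption 2.1(ii) bounds $a_0(x)$ below, uniformly in such $x$. Moreover

$$\mathfrak m\{\theta(x,\cdot)<\tfrac12a_0(x)t^2\}\le\mathfrak m\{a_1<t\}+\mathfrak m\{p(x,\cdot)>1/t\}\le\mathfrak m\{a_1<t\}+t.$$

It remains to see that $P(x,\Gamma)\to0$ uniformly as $\mathfrak m(\Gamma)\to0$. For $\ell'\ge\ell$,

$$P(x,\Gamma)\le Q(x,\{V>\ell'\})+\sup_{V(x'')\le\ell'}Q(x'',\Gamma).$$

By assumption 2.1(ii), the first term is uniformly small when $\ell'$ is large, and the second then tends to zero with $\mathfrak m(\Gamma)$. $\square$

Call the step from $k$ to $k+1$ *$\varepsilon$-weak* if $\theta(X_k,X_{k+1})<\varepsilon$. By Jensen's inequality, $\int e^Vd(\rho P^k)\le e^{b/(1-\vartheta)}$ for all $k\ge0$. Fix $b_1\ge b/(1-\vartheta)$ with $\int e^Vd\rho_*\le e^{b_1}$.

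**Lemma 2.3.** *Consider a chain $X_1,\dots,X_n$ with kernel $P$ and $\mathbb Ee^{V(X_1)}\le e^{b_1}$. Then*

$$\mathbb E\exp\Big((1-\vartheta)\sum_{k=1}^nV(X_k)\Big)\le e^{b_1n}.\tag{2.3}$$

*For every $M>0$ there is $\varepsilon\in(0,\frac12]$, independent of $n$ and of the initial law, such that the probability of at least $n/4$ steps being $\varepsilon$-weak is at most $2e^{-Mn}$.*

**Proof.** Bound $(1-\vartheta)V(X_n)$ by $V(X_n)$ and integrate out $X_n,\dots,X_1$ in turn, using assumption 2.1(i). This gives (2.3).

By (2.3), the probability that $V(X_k)>\ell$ at $n/8$ or more indices is at most $\exp(b_1n-(1-\vartheta)\ell n/8)$. Let $\delta$ be the supremum in (2.2). By the Markov property and a union bound, the probability of $n/8$ or more weak steps starting in $\{V\le\ell\}$ is at most $2^n\delta^{n/8}$. Choose $\ell$ large and then $\varepsilon$ small. $\square$

Let $\phi_1,\dots,\phi_K:E\to[0,\infty)$ be measurable and let $\mu\propto\exp(-\sum_k\phi_k(X_k))\mu_0$. Given a path, *mark* its steps independently, with probabilities $\theta(X_k,X_{k+1})$.

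Take two independent marked samples $X,X'$ from $\mu$, and cut $\{1,\dots,K\}$ at each step which is marked in both. We call the resulting intervals *blocks*, and write $I(k)$ for the block containing $k$. For an interval $I$, let $\mathcal U_I$ be the event that no step inside $I$ is marked in both samples.

Put $\rho_1=\rho$ and $\rho_i=\rho_*$ for $i>1$. For $I=\{i,\dots,j\}$, let $\mathbb P_I$ be the law of the marked chain on $I$ with kernel $P$ and $X_i\sim\rho_i$. Define a probability measure $\mu_I$ by

$$\frac{d\mu_I}{d\mathbb P_I}=\frac{1}{Z_I}\,a_I(X_j)\exp\Big(-\sum_{k\in I}\phi_k(X_k)\Big),\tag{2.4}$$

where $a_I=a$ if $j<K$ and $a_I=1$ if $j=K$.

**Lemma 2.4.** *(a) Given the partition into blocks, the restrictions of the pair to the different blocks are independent. The law of each is invariant under exchange of the two samples.*

*(b) If $F\ge0$ depends only on the restriction of the pair to $I$, then*

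$$\mathbb E[F;\,I\text{ is a block}]\le\int_{\mathcal U_I}F\,d\mu_I^{\otimes2}.$$

*(c) Given two paths, each with fewer than $|I|/4$ steps inside $I$ that are $\varepsilon$-weak, where $\varepsilon\le\frac12$, the probability of $\mathcal U_I$ is at most $2e^{-\varepsilon^2|I|/2}$.*

**Proof.** Let $\sigma_k\in\{0,1\}$ indicate the marks. One marked sample has law proportional to

$$\rho(dx_1)\prod_{k=1}^Ke^{-\phi_k(x_k)}\prod_{k=1}^{K-1}P_{\sigma_k}(x_k,dx_{k+1}),$$

where $P_0=(1-\theta)P$ and, by (2.1), $P_1(x,dx')=a(x)\rho_*(dx')$. This expression factorizes at every mark. So, given that the steps entering and leaving $I$ are marked (where these steps exist), the restriction to $I$ has law $\mu_I$ and is independent of the rest.

Given the partition, the pair therefore has a product law, whose factors are the measures $\mu_I^{\otimes2}$ conditioned on $\mathcal U_I$. This proves (a) and (b).

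In (c), at least $|I|/2-1$ steps are weak for neither path. The probability is thus at most $(1-\varepsilon^2)^{|I|/2-1}$. $\square$

Let $S=\sum_ks_k(X_k)$, let $S'$ be the same function of $X'$, and put $\Delta_I=\sum_{k\in I}(s_k(X_k)-s_k(X_k'))$. By part (a), the variables $\Delta_I$ are independent and symmetric given the blocks. For square-integrable summands this yields

$$\operatorname{Var}S=\frac12\,\mathbb E\sum_{\text{blocks }I}\Delta_I^2,\qquad \mathbb Ee^{S-S'}=\mathbb E\prod_{\text{blocks }I}\cosh\Delta_I.\tag{2.5}$$

The next estimate replaces the lower bound on $Z(y)$ used in [6]. It involves only the normalization constant of a single block. Write

$$\omega_k=-\log\int ae^{-\phi_k}d\rho_k,\qquad U_k=1+V(X_k)+\phi_k(X_k),\qquad T_I=\sum_{k\in I}(U_k+U_k').$$

**Proposition 2.5.** *Suppose that $\beta,L\ge0$ and $\sum_{k\in I}\omega_k\le\beta|I|+L$ for every interval $I$. There are $c,C>0$, depending only on $\beta$ and $(\rho,Q,V)$, such that*

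$$\mathbb E\exp(c\,T_{I(k)})\le Ce^L\qquad\text{for all }k.$$

**Proof.** Let $n=|I|$. Restricting to the event that every step inside $I$ is marked gives $Z_I\ge\exp(-\sum_{k\in I}\omega_k)$. Therefore

$$\frac{d\mu_I}{d\mathbb P_I}\le\exp\Big(\beta n+L-\sum_{k\in I}\phi_k(X_k)\Big).\tag{2.6}$$

Take $\varepsilon$ from lemma 2.3 with $M=\beta+1$, and put $c_1=\varepsilon^2/2$. By (2.6) and lemma 2.4(c),

$$\mu_I^{\otimes2}(\mathcal U_I)\le4e^{L-n}+2e^{-c_1n}\le6e^{L-c_1n}.$$

Put $\beta_1=\beta+b_1+1$. By (2.3) and (2.6), $\int e^{(1-\vartheta)T_I}d\mu_I^{\otimes2}\le e^{2\beta_1n+2L}$. With $c=(1-\vartheta)c_1/(8\beta_1)$, Jensen's inequality gives

$$\int e^{2cT_I}d\mu_I^{\otimes2}\le e^{c_1n/2+L}.$$

Lemma 2.4(b) and the Cauchy–Schwarz inequality now show that

$$\mathbb E[e^{cT_I};\,I\text{ is a block}]\le\sqrt6\,e^{L-c_1n/4}.$$

At most $n$ intervals of length $n$ contain $k$, so summing over $I$ completes the proof. $\square$

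### 2.2. Well-posedness uniformly in time

**Assumption 2.6.** *The function $\phi:E\times\mathbb R^d\to[0,\infty)$ is measurable. There is $q\ge0$ and, for each $r>0$, a constant $C_r$ such that, for $x\in E$ and $|\eta|,|\eta'|\le r$,*

$$|\phi(x;\eta)-\phi(x;\eta')|\le C_r\big(1+V(x)+\phi(x;\eta)\big)^q|\eta-\eta'|.$$

For a positive definite matrix $\Sigma$, write $|\cdot|_\Sigma=|\Sigma^{-1/2}\cdot|$. The assumption holds for the Gaussian misfit

$$\phi(x;\eta)=\tfrac12|\eta-\mathcal O(x)|_\Sigma^2\tag{2.7}$$

with any measurable observation operator $\mathcal O:E\to\mathbb R^d$. We denote by $\mu^y_k$ the law of $X_k$ under $\mu^y$.

**Theorem 2.7.** *Let assumptions 2.1 and 2.6 hold. For every $r>0$ there are $c,C>0$, independent of $K$, such that whenever $\max_k|y_k|\le r$ and $\max_k|y_k'|\le r$,*

$$d_{\rm Hell}(\mu^y,\mu^{y'})\le C|y-y'|,\tag{2.8}$$

$$d_{\rm Hell}(\mu_k^y,\mu_k^{y'})\le C\sum_{j=1}^Ke^{-c|j-k|}|y_j-y_j'|,\qquad1\le k\le K.\tag{2.9}$$

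**Proof.** Put $h=y'-y$ and $\phi_k=\phi(\cdot\,;y_k+th_k)$ for $t\in[0,1]$. Let $s_k=-\partial_t\phi_k$ and $S=\sum_ks_k(X_k)$. By assumption 2.6 and Fubini's theorem, these derivatives exist almost surely for almost every $t$, and

$$|s_k(X_k)|\le C_rU_k^q|h_k|.\tag{2.10}$$

Thus $|S|\exp(-\sum_k\phi_k)$ is bounded, uniformly in $t$, by a multiple of $\sum_k(1+V(X_k))^q\in L^1(\mu_0)$. The density $p_t$ of $\mu^{y+th}$ is therefore absolutely continuous in $t$, with

$$\partial_t\sqrt{p_t}=\tfrac12(S-\mathbb E_tS)\sqrt{p_t},$$

where the subscript $t$ refers to $\mu^{y+th}$. Minkowski's inequality gives the familiar bound by the Fisher–Rao length,

$$d_{\rm Hell}(\mu^y,\mu^{y'})\le\frac1{\sqrt8}\int_0^1(\operatorname{Var}_tS)^{1/2}dt.\tag{2.11}$$

The same argument applies to the marginals, with $\mathbb E_t[S\mid X_k]$ in place of $S$.

Assumption 2.6 with $\eta=0$ bounds all the $\phi_k$ by one finite function depending on $r$. So proposition 2.5 applies with $L=0$ and $\beta=\beta(r)$. By (2.5), (2.10) and the Cauchy–Schwarz inequality within each block,

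$$\operatorname{Var}_tS\le C_r^2\sum_k|h_k|^2\,\mathbb E_tT_{I(k)}^{2q+1}\le C|h|^2.$$

This proves (2.8).

Next let $\operatorname{Var}_tF(X_k)\le1$. By lemma 2.4(a),

$$\operatorname{Cov}_t\big(F(X_k),s_j(X_j)\big)=\tfrac12\mathbb E_t\big[(F(X_k)-F(X_k'))(s_j(X_j)-s_j(X_j'));\,j\in I(k)\big].$$

The modulus of this is at most $C|h_j|\,\mathbb E_t[T_{I(k)}^{2q};\,j\in I(k)]^{1/2}$. Since $j\in I(k)$ forces $T_{I(k)}\ge|j-k|$, proposition 2.5 bounds it by $Ce^{-c|j-k|}|h_j|$. Summing over $j$ and taking the supremum over $F$ bounds the standard deviation of $\mathbb E_t[S\mid X_k]$. This gives (2.9). $\square$

Proposition 2.5 also bounds all moments of $V(X_k)$. By the Cauchy–Schwarz inequality, posterior expectations of functions of $X_k$ which grow polynomially in $V$ therefore satisfy a bound of the form (2.9).

To recover [6, theorem 2.5], take $K=1$, let $E$ be the separable Banach space carrying the Gaussian prior, and let $\rho$ and every $Q(x,\cdot)$ equal that prior. By Fernique's theorem, assumption 2.1 holds with $V$ a small multiple of $\|x\|^2$. Assumption 2.6 then follows from [6, assumption 2.4(i), (iii)].

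We now allow arbitrary data. Write $|y|_\Sigma^2=\sum_k|y_k|_\Sigma^2$, and define the *excess*

$$L_r(y)=\max_I\sum_{k\in I}\big(|y_k|_\Sigma^2-r^2\big).$$

The maximum is over intervals, including the empty one.

**Theorem 2.8.** *Let assumption 2.1 hold and let $\phi$ be given by (2.7). For every $r\ge0$ there is $C$, independent of $K$, such that for all $y,y'\in\mathbb R^{Kd}$,*

$$d_{\rm Hell}(\mu^y,\mu^{y'})\le C\sqrt{1+L_r(y)}\;|y-y'|_\Sigma.\tag{2.12}$$

**Proof.** By a linear change of variables we may take $\Sigma$ to be the identity. Since $d_{\rm Hell}\le1$, we may also suppose that $h=y'-y$ has $|h|\le1$.

We have $\phi(x;\eta)\le|\eta|^2+|\mathcal O(x)|^2$. At the data $y+th$ this gives

$$\sum_{k\in I}\omega_k\le(C+2r^2)|I|+2L_r(y)+2.$$

Proposition 2.5 and Jensen's inequality yield $\mathbb E_tT_{I(k)}\le C(1+L_r(y))$.

Up to an additive constant, $S=\sum_k\langle h_k,\mathcal O(X_k)\rangle$. Consequently

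$$\Delta_I^2\le D_I\sum_{k\in I}|h_k|^2,\qquad\text{where } D_I=\sum_{k\in I}|\mathcal O(X_k)-\mathcal O(X_k')|^2.\tag{2.13}$$

Since $D_I\le4T_I$, (2.5) gives $\operatorname{Var}_tS\le C(1+L_r(y))|h|^2$. Now apply (2.11). $\square$

This theorem does not require the model to be correct. Suppose, for example, that the data come from any process with $\mathbb E\exp(\alpha\sum_{k\in I}|y_k|_\Sigma^2)\le e^{b'|I|}$ for all intervals $I$, where $\alpha>0$. Choosing $\alpha r^2=b'+1$ gives $\mathbb Ee^{\alpha L_r(y)}\le1+K$, so the excess is $O(\log K)$ in probability.

When the model is correct, no moment condition is needed, and the constant no longer depends on $\mathcal O$ or $\Sigma$.

**Theorem 2.9.** *Let assumption 2.1 hold. There is $C$, depending only on $(\rho,Q)$, with the following property. Let $K$, $d$, $\Sigma$ and the measurable map $\mathcal O$ be arbitrary, let $\phi$ be given by (2.7), and let*

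$$y_k=\mathcal O(X_k)+\xi_k,$$

*where $X\sim\mu_0$ and the $\xi_k\sim\mathcal N(0,\Sigma)$ are independent of each other and of $X$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$d_{\rm Hell}(\mu^y,\mu^{y'})\le C\sqrt{d\log(2K/\delta)}\;|y-y'|_\Sigma\qquad\text{for all }y'\in\mathbb R^{Kd}.\tag{2.14}$$

**Proof.** Again take $\Sigma$ to be the identity. Draw $y$ from the model, and then draw independent marked samples $X,X'$ from $\mu^y$. Write $\mathbb E$ for the joint expectation and $\mathbb E^y$ for the expectation given $y$.

Each of $(X,y)$ and $(X',y)$ has the law prescribed by the model. Thus each path has law $\mu_0$, and each of the residual sequences $\xi_k=y_k-\mathcal O(X_k)$ and $\xi_k'=y_k-\mathcal O(X_k')$ is standard Gaussian.

Take $\varepsilon$ from lemma 2.3 with $M=1$, and put $c_1=\varepsilon^2/2$ and $c=c_1/32$. For an interval $I$ of length $n$, lemmas 2.3 and 2.4(c) give $\mathbb P(\mathcal U_I)\le6e^{-c_1n}$. Since $D_I\le2\sum_{k\in I}(|\xi_k|^2+|\xi_k'|^2)$, the Cauchy–Schwarz inequality gives

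$$\mathbb Ee^{2cD_I/d}\le\mathbb E\exp\Big(\frac{8c}{d}\sum_{k\in I}|\xi_k|^2\Big)=\Big(1-\frac{16c}{d}\Big)^{-nd/2}\le e^{16cn}.$$

Let $D_*$ be the largest value of $D_I$ over the blocks. Then

$$\mathbb Ee^{cD_*/d}\le\sum_I\mathbb E[e^{cD_I/d};\,\mathcal U_I]\le K\sum_{n\ge1}\sqrt6\,e^{-c_1n/4}=:C_0K.$$

By Markov's inequality, with probability at least $1-\delta$ the data satisfy

$$\mathbb E^ye^{cD_*/d}\le C_0K/\delta.\tag{2.15}$$

Fix such $y$. Let $y'=y+h$ and $S=\sum_k\langle h_k,\mathcal O(X_k)\rangle$. The Gaussian factor in the likelihood gives $S$ all exponential moments under $\mu^y$. Since $d\mu^{y'}/d\mu^y\propto e^S$, two applications of Jensen's inequality give

$$1-d_{\rm Hell}(\mu^y,\mu^{y'})^2=\frac{\mathbb E^ye^{S/2}}{(\mathbb E^ye^S)^{1/2}}\ge\big(\mathbb E^ye^{S-\mathbb E^yS}\big)^{-1/2}\ge\big(\mathbb E^ye^{S-S'}\big)^{-1/2}.\tag{2.16}$$

Using (2.5), (2.13) and $\cosh t\le e^{t^2/2}$, we obtain

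$$d_{\rm Hell}(\mu^y,\mu^{y'})^2\le\tfrac12\log\mathbb E^ye^{|h|^2D_*/2}.$$

If $|h|^2\le2c/d$, Jensen's inequality and (2.15) bound this by $\frac{d}{4c}|h|^2\log(C_0K/\delta)$. Otherwise $d_{\rm Hell}^2\le1\le\frac{d}{2c}|h|^2$. $\square$

### 2.3. Optimality

Define $\operatorname{Lip}(y)=\sup_{y'\ne y}d_{\rm Hell}(\mu^y,\mu^{y'})/|y-y'|$. Both examples below use (2.7) with $d=2$ and $\Sigma$ the identity.

**Proposition 2.10.** *(a) Let the $X_k$ be independent standard real Gaussians, and let $\mathcal O(x)=(x,|x|)$. Assumption 2.1 holds. For every $r$ there are data with arbitrarily large excess and $\operatorname{Lip}(y)\ge c\sqrt{1+L_r(y)}$. For model-generated data, $\operatorname{Lip}(y)\ge c\sqrt{\log K}$ with probability tending to one.*

*(b) There are a uniformly ergodic three-state chain satisfying assumption 2.1(i) and an observation operator for which $\operatorname{Lip}(0)\ge\sqrt K/4$.*

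**Proof.** Expanding the equality in (2.16) to second order shows that $\operatorname{Lip}(y)^2\ge\frac18\operatorname{Var}S$ for every unit vector $h$.

(a) Assumption 2.1 holds with $V=0$. Suppose that some $y_k=(\eta_1,\eta_2)$ has $\eta_2\ge2$ and $|\eta_1|\le1/\eta_2$. On the half-line $\pm x>0$, the unnormalized posterior density of $X_k$ is

$$e^{3m_\pm^2/2}\,e^{-3(|x|-m_\pm)^2/2},\qquad m_\pm=\frac{\eta_2\pm\eta_1}{3}\ge\frac{\eta_2}{4}.$$

The ratio of the two prefactors lies in $[e^{-1},e]$. Hence both events $\{\pm X_k\ge\eta_2/4\}$ have probability at least $1/8$, and $\operatorname{Lip}(y)\ge c\eta_2$.

Setting all other data to zero proves the first claim. Under the model, the $y_k$ are independent with density at least $ce^{-|\eta|^2}$. Put $t=\frac12\sqrt{\log K}$. Each $y_k$ satisfies $t\le\eta_2\le t+1$ and $|\eta_1|\le1/(t+1)$ with probability at least $K^{-1/4-o(1)}$. The second claim follows.

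(b) Let $E=\{-1,0,1\}$, with $\rho$ uniform on $\{\pm1\}$. Let $0$ be absorbing. From $\pm1$, let $Q$ stay put with probability $2^{-1/2}$ and otherwise jump to $0$. Put $\mathcal O(\pm1)=(\pm1,0)$ and $\mathcal O(0)=(0,3)$.

At $y=0$, spending exactly $j\ge1$ times at $0$ has posterior weight $\frac12(2e^{-4})^j$ relative to never visiting $0$. So the latter event has probability at least $\frac12$. For $h_k=(K^{-1/2},0)$ the variable $S$ is symmetric, and hence $\operatorname{Var}S\ge K/2$. $\square$

## 3. Data assimilation in fluid mechanics

Let $H$ be the space of square-integrable, divergence-free, mean-zero vector fields on the unit torus $\mathbb T^2$. Let $A$ be the Stokes operator, with eigenvalues $4\pi^2|\mathbf k|^2$, $\mathbf k\in\mathbb Z^2\setminus\{0\}$, and let $H^s=D(A^{s/2})$, with norm $\|\cdot\|_s$. Write $B(u,v)$ for the projection of $(u\cdot\nabla)v$ onto $H$.

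The dynamics with model error introduced in [6], together with one tracer, are

$$\frac{du}{dt}+\nu Au+B(u,u)=f,\qquad df=-Rf\,dt+\sqrt\Lambda\,dW,\qquad\frac{dz}{dt}=u(z,t).\tag{3.1}$$

Here $W$ is a cylindrical Brownian motion on $H$. The self-adjoint operators $R$ and $\Lambda$ are diagonal in the Fourier basis, with eigenvalues $r_{\mathbf k},\lambda_{\mathbf k}>0$. Under the prior, $f$ is stationary, $u_0$ is an independent Gaussian element of $H$, and $z(0)$ is fixed.

**Assumption 3.1.** *(i) $\Lambda$ is trace class, and $r_{\mathbf k}\ge c|\mathbf k|^{2s}$ for some $s\in(0,1)$.*

*(ii) $\log(1/\lambda_{\mathbf k})=o(r_{\mathbf k})$ as $|\mathbf k|\to\infty$, and $\log(r_{\mathbf k}/\lambda_{\mathbf k})\le C|\mathbf k|^\varsigma$ for some $\varsigma\in(0,2)$.*

Part (i) follows from the hypotheses of [6, theorem 3.11], while part (ii) is additional. Both hold when $R$ and $\Lambda$ are positive multiples of $A^{p}$ and $A^{-p'}$, with $p>0$ and $p'>1$. They also hold for $R=A$ and $\Lambda=\exp(-A^{1/2})$.

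We observe at the times $t_k=k\tau$, with $\tau>0$ fixed. Put $E=H\times H\times\mathbb T^2$ and $X_k=(u,f,z)(t_k)$, and let $Q$ be the transition kernel over time $\tau/2$. The following lemma is proved in section 5.

**Lemma 3.2.** *Under assumption 3.1, this chain satisfies assumption 2.1 for all $\nu,\tau>0$, with $V$ comparable to $\|u\|^2+\|f\|^2$.*

The likelihoods below depend on $(u_0,f)$ only through $X_1,\dots,X_K$. Hence Hellinger distances between posteriors on $(u_0,f)$ equal those between posteriors on $E^K$.

### 3.1. Eulerian data assimilation with model error

Fix any sensor positions $\mathsf x_1,\dots,\mathsf x_J\in\mathbb T^2$. Let $\mathcal O(u,f,z)=(u(\mathsf x_j))_{j=1}^J$ if $u\in H^{1+s}$, and let $\mathcal O=0$ otherwise. This map is measurable, and by theorem 4.1 the second case has probability zero. The noise at different times is independent, with law $\mathcal N(0,\Sigma)$.

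**Theorem 3.3.** *Let assumption 3.1 hold, and let $\nu,\tau>0$ and $J\ge1$. With constants independent of $K$, the posterior on $(u_0,f)$ satisfies:*

*(a) the bound (2.8), for data with $\max_k|y_k|,\max_k|y_k'|\le r$;*

*(b) the bound (2.12), for all data;*

*(c) the bound (2.14) with $d=2J$, with probability at least $1-\delta$ for model-generated data. Here $C$ is also independent of the sensors and of $\Sigma$.*

*In case (a), the posterior means satisfy*

$$\|\mathbb E^{\mu^y}u(t_k)-\mathbb E^{\mu^{y'}}u(t_k)\|\le C\sum_je^{-c|j-k|}|y_j-y_j'|.$$

**Proof.** Combine lemma 3.2 with theorems 2.7, 2.8 and 2.9. The last bound follows from (2.9) and the uniform bound on the posterior expectation of $V(X_k)$ given by proposition 2.5. $\square$

### 3.2. Lagrangian data assimilation with model error

Now let $y_k=z(t_k)+\xi_k$ modulo $\mathbb Z^2$, with independent $\xi_k\sim\mathcal N(0,\Sigma)$. This differs from [6] in two ways: there is only one tracer, and its position is recorded on the torus rather than in the plane.

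**Theorem 3.4.** *Let assumption 3.1 hold, and let $\nu,\tau>0$. There is $C$, independent of $K$, such that for all $y,y'\in(\mathbb T^2)^K$ the posteriors on $(u_0,f)$ satisfy*

$$d_{\rm Hell}(\mu^y,\mu^{y'})^2\le C\sum_{k=1}^K\operatorname{dist}(y_k,y_k')^2.$$

**Proof.** The periodized Gaussian density $p_\Sigma$ is smooth and positive. So $\phi=\log(\max p_\Sigma)-\log p_\Sigma(\eta-z)$ satisfies assumption 2.6 with $q=0$. Choose representatives with $|y_k|,|y_k'|\le2$ and $|y_k-y_k'|=\operatorname{dist}(y_k,y_k')$. Now apply lemma 3.2 and theorem 2.7. $\square$

## 4. Appendix 1: Mathematical setting for the applications

### 4.1. Navier–Stokes equations and Lagrangian trajectories

We use the following known results. For (a), see [22] and [6, lemma 5.4]. Part (b) is in [6, lemma 5.2 and theorem 4.2], with uniqueness due to [5, 9]. Part (c) is [6, lemma 5.3].

**Theorem 4.1.** *Let $u_0\in H$ and $f\in L^2(0,T;H)$.*

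*(a) The velocity equation in (3.1) has a unique weak solution $u\in C([0,T];H)\cap L^2(0,T;H^1)$. It satisfies the energy identity and depends continuously on $(u_0,f)$.*

*(b) This solution lies in $L^1(0,T;C(\mathbb T^2))$. The integral form of the tracer equation has a unique continuous solution from every initial point.*

*(c) If $s\in(0,1)$, $0<t_0<T$ and $\|u_0\|,\|f\|_{L^2(0,T;H^s)}\le M$, then*

$$\sup_{t_0\le t\le T}\|u(t)\|_{1+s}^2+\int_{t_0}^T\|u(t)\|_{2+s}^2\,dt\le C(M,t_0,T,\nu,s).$$

The triples $(u,z_0,z)$ solving the tracer equation form a closed subset of $L^1(0,T;C(\mathbb T^2))\times\mathbb R^2\times C([0,T];\mathbb R^2)$. By uniqueness, $z$ is therefore a Borel function of $(u_0,f,z_0)$.

Since $B(u,v)$ is the projection of the divergence of a product, and $H^{1+s}$ is an algebra, $\|B(u,v)\|_s\le C\|u\|_{1+s}\|v\|_{1+s}$. Consequently

$$\|e^{-\nu At}B(u,v)\|_{1+s}\le Ct^{-1/2}\|u\|_{1+s}\|v\|_{1+s}.\tag{4.1}$$

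### 4.2. The model error

For $f(0)\in H$, the Ornstein–Uhlenbeck process in (3.1) has continuous paths in $H$ [8]. Itô's formula gives

$$\|f(t)\|^2+2\int_0^t\|R^{1/2}f\|^2dt'=\|f(0)\|^2+t\operatorname{tr}\Lambda+2\int_0^t\langle\sqrt\Lambda f,dW\rangle.\tag{4.2}$$

By assumption 3.1(i),

$$\mathbb E\int_0^t\|f\|_s^2\,dt'\le C(\|f(0)\|^2+t).\tag{4.3}$$

Uniqueness and measurability show that (3.1) defines a Markov process on $E$.

## 5. Appendix 2: Estimates on the Navier–Stokes equations with model error

Throughout this section assumption 3.1 holds, and $\nu_1=4\pi^2\nu$.

### 5.1. Bounds on solutions

Let $r_*=\min r_{\mathbf k}$, $\gamma=\frac12\min(\nu_1,r_*)$ and $\mathcal E=\nu_1r_*\|u\|^2+\|f\|^2$.

**Lemma 5.1.** *For sufficiently small $\alpha>0$, assumption 2.1(i) holds with $V=\alpha\mathcal E$ and $\vartheta=e^{-\gamma\tau}$.*

**Proof.** The energy identity gives $\frac{d}{dt}\|u\|^2\le-\nu_1\|u\|^2+\nu_1^{-1}\|f\|^2$. Together with (4.2), this yields

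$$d\mathcal E\le(-2\gamma\mathcal E+\operatorname{tr}\Lambda)\,dt+dN,\qquad d\langle N\rangle\le4\|\Lambda\|\mathcal E\,dt,$$

for a continuous local martingale $N$. Suppose that $2\alpha\|\Lambda\|\le\gamma$. Put $\alpha_t=\alpha e^{\gamma(t-\tau)}$ and $\tilde N=\int\alpha_t\,dN$. Then

$$\alpha\mathcal E(\tau)\le\vartheta\alpha\mathcal E(0)+\alpha\tau\operatorname{tr}\Lambda+\tilde N_\tau-\tfrac12\langle\tilde N\rangle_\tau.$$

Exponentiating and taking expectations gives $Pe^V\le\exp(\alpha\tau\operatorname{tr}\Lambda+\vartheta V)$. For small $\alpha$, Fernique's theorem makes $e^V$ integrable at time zero, and hence at time $\tau$. $\square$

### 5.2. Control of differences of solutions

Put $\tau_0=\tau/6$. We alter the forcing of one solution so that it meets another exactly at time $3\tau_0=\tau/2$.

**Lemma 5.2.** *Let $M>0$, and take $(u_0,f_0,z_0),(v_0,g_0,\zeta_0)\in E$ with $\|u_0\|,\|v_0\|,\|f_0\|,\|g_0\|\le M$. There is a Borel, non-anticipating rule which assigns to each path $f$ a correction $\varphi$ on $[0,3\tau_0)$, with $\varphi(0)=g_0-f_0$, and has the following property.*

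*If $\|f\|_{L^2(0,3\tau_0;H^s)}\le M$, then $\varphi$ extends continuously by $\varphi(3\tau_0)=0$, and*

$$\int_0^{3\tau_0}\|\Lambda^{-1/2}(\dot\varphi+R\varphi)\|^2dt\le C(M).\tag{5.1}$$

*Moreover, the solution $(u,z)$ from $(u_0,z_0)$ with force $f$ and the solution $(v,\zeta)$ from $(v_0,\zeta_0)$ with force $f+\varphi$ then coincide in $H\times\mathbb T^2$ at time $3\tau_0$.*

**Proof.** Fix a smooth nonincreasing function $\chi$ which equals $1$ on $[0,\frac13]$ and $0$ on $[\frac23,1]$. Let $\|\cdot\|_*$ be a multiple of $\|\cdot\|_{1+s}$ which dominates the supremum norm.

*Step 1: matching the forces.* On $[0,\tau_0]$ put

$$\varphi(t)=\chi(t/\tau_0)e^{-Rt}(g_0-f_0).$$

Then $\dot\varphi+R\varphi=\tau_0^{-1}\chi'(t/\tau_0)e^{-Rt}(g_0-f_0)$, which vanishes for $t\le\tau_0/3$. Its contribution to (5.1) is bounded, since $\sup_{\mathbf k}\lambda_{\mathbf k}^{-1/2}e^{-r_{\mathbf k}\tau_0/3}<\infty$ by assumption 3.1(ii).

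By assumption 3.1(i), $\varphi$ is bounded in $L^2(0,\tau_0;H^s)$. Theorem 4.1(c) therefore provides $M_1=M_1(M)$ with

$$\|v(\tau_0)\|_*\le M_1,\qquad\sup_{[\tau_0,3\tau_0]}\|u\|_*\le M_1,\qquad\int_{\tau_0}^{3\tau_0}\|\nabla u\|_{L^\infty}^2dt\le M_1^2.$$

*Step 2: definition of the control.* Lift the tracers to $\mathbb R^2$, by a Borel rule, so that $|\zeta(\tau_0)-z(\tau_0)|\le1$. For $t\ge\tau_0$ put

$$w=v-u,\qquad\psi(t)=(2-t/\tau_0)_+\big(\zeta(\tau_0)-z(\tau_0)\big),\qquad\mathsf e=\zeta-z-\psi.$$

Then $\mathsf e(\tau_0)=0$ and

$$\dot{\mathsf e}=w(\zeta)+G,\qquad G=u(\zeta)-u(z)-\dot\psi.\tag{5.2}$$

We always have $|G|\le M_2:=2M_1+1/\tau_0$. After time $2\tau_0$ we also have $|G|\le\|\nabla u\|_{L^\infty}|\mathsf e|$.

Choose $\kappa>0$ with $(1+\kappa)\varsigma<2$. For a large integer $n$, to be fixed in terms of $M$, set

$$\mathsf t_j=3\tau_0-2\tau_0(1+j/n)^{-\kappa},\qquad T_j=\mathsf t_{j+1}-\mathsf t_j,\qquad j\ge0.$$

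Then $c(n)(1+j)^{-1-\kappa}\le T_j\le2\tau_0\kappa/n$, and $T_j\le2T_{j+1}$ when $n$ is large.

Let $w_j,\mathsf e_j,\zeta_j$ denote values at time $\mathsf t_j$. Define

$$\epsilon_j=\|w_j\|_*+\frac{|\mathsf e_j|}{8T_j},\qquad\Psi_j(\mathsf x)=\begin{pmatrix}\mathsf e_j^{(1)}\cos2\pi(\mathsf x^{(2)}-\zeta_j^{(2)})\\ \mathsf e_j^{(2)}\cos2\pi(\mathsf x^{(1)}-\zeta_j^{(1)})\end{pmatrix}.$$

Thus $\Psi_j\in H$, $\nu A\Psi_j=\nu_1\Psi_j$ and $\Psi_j(\zeta_j)=\mathsf e_j$.

On the $j$th interval, write $T=T_j$ and measure $t\in[0,T]$ from $\mathsf t_j$. Let $\Pi$ project onto the modes with $\nu_1|\mathbf k|^2T\le3$, and let $\Pi^\perp$ be the complementary projection. Put

$$\bar w(t)=\big(\chi(t/T)\Pi+\Pi^\perp\big)e^{-\nu At}w_j+T^{-1}\chi'(t/T)\Psi_j.\tag{5.3}$$

The control is $\varphi=\dot{\bar w}+\nu A\bar w$, that is,

$$\varphi(t)=T^{-1}\chi'(t/T)\,\Pi e^{-\nu At}w_j+\big(T^{-2}\chi''(t/T)+\nu_1T^{-1}\chi'(t/T)\big)\Psi_j.\tag{5.4}$$

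It vanishes near both ends of the interval and is determined at time $\mathsf t_j$.

*Step 3: contraction.* We have $\epsilon_0\le M_2$. Suppose that $\epsilon_j\le M_2$. The constants in this step do not depend on $n$ or $j$.

By (5.3), $\bar w(0)=w_j$ and $\|\bar w\|_*\le C_1\epsilon_j$. By theorem 4.1(c), $w$ is bounded in $H^{1+s}$ on the interval, so Duhamel's formula gives

$$w(t)-\bar w(t)=-\int_0^te^{-\nu A(t-t')}\big(B(u,w)+B(w,u)+B(w,w)\big)\,dt'.$$

By (4.1), the function $m(t)=\sup_{[0,t]}\|w\|_*$ is continuous and satisfies

$$m\le C_1\epsilon_j+CT^{1/2}(M_1+m)\,m.$$

Take $n$ so large that $CT^{1/2}(M_1+3C_1M_2)\le\frac12$. Then $m\le3C_1M_2$ implies $m\le2C_1\epsilon_j$. By continuity, on the whole interval,

$$\|w\|_*\le2C_1\epsilon_j,\qquad\|w-\bar w\|_*\le CT^{1/2}\epsilon_j.\tag{5.5}$$

Since $\bar w(T)=\Pi^\perp e^{-\nu AT}w_j$ and $e^{-3}<\frac18$, it follows that

$$\|w_{j+1}\|_*\le\tfrac18\|w_j\|_*+CT^{1/2}\epsilon_j.\tag{5.6}$$

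We next integrate (5.2). By (5.5) the speed of $\zeta$ is bounded, so $|\Psi_j(\zeta(t))-\mathsf e_j|\le CT|\mathsf e_j|$. Since $\int_0^1\chi'=-1$, the last term of (5.3) contributes $-\mathsf e_j+O(T^2\epsilon_j)$. The first term of (5.3) contributes at most $T\|w_j\|_*$, and $w-\bar w$ contributes at most $CT^{3/2}\epsilon_j$.

The remaining contribution is bounded by $\mathcal R=\int_0^T|G|\,dt\le M_2T$. If $\mathsf t_j\ge2\tau_0$, then also

$$\mathcal R\le M_1T^{1/2}\sup|\mathsf e|\le M_1T^{1/2}(CT\epsilon_j+\mathcal R),$$

so that $\mathcal R\le CT^{3/2}\epsilon_j$ for large $n$. Altogether,

$$|\mathsf e_{j+1}|\le T\|w_j\|_*+CT^{3/2}\epsilon_j+M_2T\,\mathbf 1_{\{\mathsf t_j<2\tau_0\}}.$$

Combining this with (5.6) and $T_{j+1}\ge T/2$ gives

$$\epsilon_{j+1}\le\big(\tfrac38+CT^{1/2}\big)\epsilon_j+\tfrac14M_2\,\mathbf 1_{\{\mathsf t_j<2\tau_0\}}.$$

Fix $n$ so that the bracket is at most $\frac12$. Then $\epsilon_{j+1}\le M_2$, which closes the induction.

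*Step 4: the cost.* The number of indices with $\mathsf t_j<2\tau_0$ is bounded in terms of $M$. Hence $\epsilon_j\le C(M)2^{-j}$.

The control (5.4) involves only modes with $|\mathbf k|\le CT_j^{-1/2}$, and $\|\varphi\|+\|\dot\varphi\|\le CT_j^{-2}\epsilon_j$. By assumption 3.1, $(1+r_{\mathbf k})\lambda_{\mathbf k}^{-1/2}\le C\exp(C|\mathbf k|^\varsigma)$. So the $j$th interval contributes at most

$$C\,4^{-j}\exp\big(C(1+j)^{(1+\kappa)\varsigma/2}\big)$$

to (5.1). This is summable because $(1+\kappa)\varsigma<2$.

Finally, $\varphi(t)\to0$ in $H$ as $t\to3\tau_0$, so $(v,\zeta)$ is continuous up to that time. Since $w_j\to0$, $\mathsf e_j\to0$ and $\psi(3\tau_0)=0$, the two solutions meet. $\square$

### 5.3. Equivalence of transition probabilities: proof of lemma 3.2

By lemma 5.1, only assumption 2.1(ii) remains. Let $V(x),V(x')\le\ell$, and solve (3.1) from $x$ with noise $W$. By (4.3), we can choose $M=M(\ell,\delta)$ which bounds the norms of the initial conditions and for which the event

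$$\Omega_M=\{\|f\|_{L^2(0,\tau/2;H^s)}\le M\}$$

has probability at least $1-\delta/2$.

Take $\varphi$ from lemma 5.2. Let $\mathsf c=\Lambda^{-1/2}(\dot\varphi+R\varphi)$ until $\int\|\mathsf c\|^2dt$ reaches $C_*:=C(M)+1$, and let $\mathsf c=0$ afterwards. This process is adapted, and on $\Omega_M$ it is never stopped.

Let $\tilde X$ be the state at time $\tau/2$ of the solution from $x'$ driven by $\tilde W=W+\int\mathsf c\,dt$. On $\Omega_M$ its forcing is $f+\varphi$, so $\tilde X$ equals the state of the solution from $x$.

By Girsanov's theorem [8], $\tilde W$ is a cylindrical Brownian motion under the measure with density

$$\mathcal D=\exp\Big(-\int\langle\mathsf c,dW\rangle-\frac12\int\|\mathsf c\|^2dt\Big).$$

Since $\int\|\mathsf c\|^2dt\le C_*$, we also have $\mathbb E\mathcal D^{-1}\le e^{C_*}$. The Cauchy–Schwarz inequality gives

$$Q(x,\Gamma)\le\frac\delta2+\mathbb P(\tilde X\in\Gamma)\le\frac\delta2+(\mathbb E\mathcal D^{-1})^{1/2}\,\mathbb E[\mathcal D;\tilde X\in\Gamma]^{1/2}\le\frac\delta2+e^{C_*/2}Q(x',\Gamma)^{1/2}.$$

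Thus assumption 2.1(ii) holds with $\varepsilon=\frac14\delta^2e^{-C_*}$. $\square$

## 6. Conclusions

We have obtained two groups of results.

(A) For priors satisfying assumption 2.1, the well-posedness theorem of [6] holds with a constant independent of the number of observation times, for data bounded in the maximum norm. For Gaussian noise, the constant at arbitrary data is controlled by the excess. At model-generated data it is $O(\sqrt{\log K})$ with high probability. Both orders are attained within this class of priors.

(B) Under assumption 3.1, the theory applies to the two-dimensional Navier–Stokes equation with model error at every viscosity, for fixed sensors and for one tracer on the torus.

Several questions remain open. We have not made the dependence of the constants on the viscosity explicit. The method does not cover problems without model error, or with model error in only finitely many modes. Nor does it cover two or more tracers, whose transition probabilities degenerate when two tracers approach one another.
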